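# Viability in place of inward pointing for a class of infinite dimensional state constrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normality of the Pontryagin maximum principle for state constrained semilinear systems in separable Banach spaces, with free final point. Frankowska, Marchini and Mazzola proved normality for constraints that are invariant under the semigroup and satisfy a strict inward pointing condition. Keeping their qualification at the initial point, we replace both assumptions by mere viability, provided that the constraint is convex, has interior points and satisfies a midpoint condition relating its shape to the nonlinearity. This condition requires no smallness. It holds for strongly convex sets when the control is additive and the drift has a Lipschitz derivative, and for scalar pointwise bounds with superposition nonlinearities. We also bound all multipliers, and we show that the exponent 2 of strong convexity is optimal. For subsmooth constraints and locally bounded velocities, we obtain normality from a condition of Soner type on the full vector field, again without invariance.

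*2020 Mathematics Subject Classification.* 49K27, 49K20, 35Q93.

*Key words and phrases.* Semilinear control system, state constraints, maximum principle, normality, viability.

## 1. Introduction

Control models involving PDEs often come with bounds on the state: an energy must stay below a given level, or a density must remain nonnegative. The maximum principle for such a problem says something about the cost only if it is normal, that is, if the multiplier of the cost is nonzero. Normality is usually derived from the existence of velocities pointing strictly into the constraint, and many natural models have none. No force lowers the energy of a membrane to first order at an instant when it is at rest, and an actuator has no first order effect outside its support. These models do have a weaker property, *viability*: from every point of the constraint it is possible not to leave it. We show that, for a substantial class of nonlinear problems, this is enough.

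Let $X$ be a real separable Banach space, $I=[0,1]$, and let $\mathbb A$ generate a strongly continuous semigroup $S(\cdot)$ on $X$. We consider mild solutions of

$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\qquad u(t)\in U(t),\tag{1.1}$$

under the constraints

$$x(0)\in Q_0,\qquad x(t)\in K\quad\forall\,t\in I,\tag{1.2}$$

and the Mayer problem

$$\text{minimize } g(x(1))\ \text{ over the solutions of (1.1), (1.2).}\tag{1.3}$$

Frankowska, Marchini and Mazzola [12, Theorem 4.2] associate with a locally optimal pair $(\bar x,\bar u)$ a number $\lambda\in\{0,1\}$, a measure $\gamma$ and an adjoint state $z$ such that

$$\langle z(t),f(t,\bar x(t),\bar u(t))\rangle=\min_{u\in U(t)}\langle z(t),f(t,\bar x(t),u)\rangle\quad\text{for a.e. }t\in I.\tag{1.4}$$

They obtain $\lambda=1$ under a qualification at $t=0$, which holds for instance if $\bar x(0)\in\operatorname{Int}K$. Their proof relies on the neighbouring feasible trajectory theorems of [11]. It needs $S(t)K\subset K$ and a strict inward pointing condition, imposed on velocities and on differences of velocities transported by the semigroup.

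Our main result, Theorem 4.3, contains that theorem. Under the same qualification at $t=0$, it gives $\lambda=1$ in two further cases, neither of which requires invariance.

(a) $K$ is convex with nonempty interior, is viable, and satisfies the midpoint condition (M) of section 2. No strictly inward velocity is needed. If $B(\bar x(0),\delta)\subset K$ with $0<\delta\le1$, we also obtain

$$\sup_{t\in I}\|z(t)\|+\|\gamma\|\le \frac C\delta\,\|\nabla g(\bar x(1))\|.$$

(b) $K$ is epi-Lipschitz and subsmooth, the velocities are locally bounded, and the full vector field $\mathbb Ax+f$ satisfies a strict condition of the type introduced by Soner [20].

Case (a) is the main contribution. Viability alone does not imply normality, as the examples of section 6 show.

The existence of possibly abnormal multipliers without inward pointing is classical for convex constraints with interior and for functional constraints, see [7, 15]. We claim no novelty for that step. Later work on evolution systems includes second order conditions [10, 13] and qualifications of finite codimension type [16]. In finite dimension, normality under strict inward pointing is studied in [2, 8, 14, 19], and case (b) extends this line of results to unbounded generators. In the PDE literature one commonly assumes a linearized Slater condition at the unknown optimum [21]. For linear systems, case (a) amounts to the classical Slater argument. We know of no earlier result that derives normality for nonlinear systems from viability in this way.

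The proof of (a) is a Gronwall estimate for the amount by which $z(t)$ fails to be normal to $K$ at $\bar x(t)$. It shows that an abnormal multiplier forces the trajectory to lie on $\partial K$ all the way back to the initial time. The idea that strong convexity can absorb a quadratic remainder appears in Polyak's convexity principle for small balls [18]. The exponential weight that we use to avoid smallness is familiar from comparison principles.

Section 2 lists notation and assumptions, and section 3 gives criteria for viability and for the midpoint condition. The main theorem is proved in section 4 and applied to PDEs in section 5. Section 6 contains counterexamples, and section 7 the proofs of two technical results.

## 2. Preliminaries

### 2.1. Notation

- $B(x,r)$ is the closed ball with centre $x$ and radius $r$, $B=B(0,1)$, and $M_S=\sup_{t\in I}\|S(t)\|$. The negative polar of a cone $C$ is $C^-$.
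- $T_K(x)$, $C_K(x)$ and $N_K(x)=C_K(x)^-$ are the contingent, Clarke tangent and Clarke normal cones.
- $D_K(x)$ is the hypertangent cone, formed by the vectors $v$ such that, for some $\varepsilon>0$,
$$\big(K\cap B(x,\varepsilon)\big)+\,]0,\varepsilon]\,B(v,\varepsilon)\subset K.\tag{2.1}$$
Then (2.1) holds with $\varepsilon/2$ at all nearby pairs $(x',v')\in K\times X$. If $D_K(x)\neq\emptyset$, then $D_K(x)=\operatorname{Int}C_K(x)$, see [5, Theorem 2.4.8]. For a convex set with interior points, $D_K(x)$ is never empty.
- $K$ is *subsmooth* at $x_*\in K$ (see [1]) if for each $\eta>0$ we have $\langle\xi,y-x\rangle\le\eta\|\xi\|\|y-x\|$ for all $x,y\in K$ close enough to $x_*$ and all $\xi\in N_K(x)$. Convex sets and $C^1$ domains are subsmooth.
- Every $\gamma\in\mathcal C(I,X)^*$ has the form $\langle\gamma,w\rangle=\int_I\langle\xi,w\rangle\,d\nu$, where $\nu$ is a positive measure with $\nu(I)=\|\gamma\|$, and $\xi:I\to X^*$ is weak-star measurable with $\|\xi\|=1$ $\nu$-a.e., see [6]. We write $\gamma=\xi\nu$.

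A *control* is a measurable selection of $U$, and $F(t,x)=f(t,x,U(t))$. A pair satisfying (1.1), (1.2) is *admissible*. It is *locally optimal* if it minimizes the cost among admissible pairs whose trajectories are uniformly close to its own.

### 2.2. Assumptions

We denote by (H) the following conditions:

(i) $Q_0$ and $K$ are nonempty and closed, and $K$ is epi-Lipschitz, that is, $D_K(x)\ne\emptyset$ for all $x\in K$;

(ii) $U$ is measurable, with nonempty closed values in a complete separable metric space, and $f$ is measurable in $t$, Gâteaux differentiable in $x$ and continuous in $u$;

(iii) for each $R>0$ there is $k_R\in L^1(I)$ such that $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $RB$, for a.e. $t$ and all $u\in U(t)$;

(iv) for some $\phi\in L^1(I)$, we have $F(t,x)\subset\phi(t)(1+\|x\|)B$ for a.e. $t$ and all $x$;

(v) $g$ is Fréchet differentiable.

The hypotheses of [12] imply (H). Indeed, [12, Proposition 3.2] gives at each boundary point a direction in which the Clarke derivative of the signed distance is negative, and such a direction satisfies (2.1).

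Case (a) uses the next two conditions.

**(V) Viability.** For all $t_0\in I$, $p\in K$ and $\varepsilon>0$, there is a solution $y$ of (1.1) on $[t_0,1]$ with $y(t_0)=p$ and $\operatorname{dist}_K(y(t))<\varepsilon$ for all $t$.

**(M) Midpoint condition.** For each $R>0$ there is a positive $\kappa_R\in L^1(I)$ such that, for a.e. $t$, all $x,y\in K\cap RB$ and all $u,u'\in U(t)$,

$$\frac{x+y}2+\frac{r}{2\kappa_R(t)}\in K,\qquad\text{where}\quad r=f(t,x,u)+\partial_xf(t,x,u')(y-x)-f(t,y,u).$$

To express tangency of the full vector field, set

$$\Theta(t,x,e)=\inf_{v\in\operatorname{co}F(t,x)}\ \liminf_{\tau\to0+}\frac1\tau\operatorname{dist}_K\big(S(\tau)x+\tau(v-e)\big).$$

**(T)** $\Theta(t,x,0)=0$ for a.e. $t$ and all $x\in\partial K$.

**(T₊)** For each $R>0$ there is $\rho>0$ such that $\Theta(t,x,e)=0$ for a.e. $t$, all $x\in\partial K\cap RB$ and all $e\in\rho B$.

We shall need a variant of the relaxation theorem of [9]. Given controls $u_j$, $j\ge1$, and measurable weights $\alpha_j\ge0$ with $\sum_j\alpha_j=1$, put $f_\alpha(t,x)=\sum_j\alpha_j(t)f(t,x,u_j(t))$.

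**Lemma 2.1.** *Assume (H)(ii)–(iv), except differentiability. For each $R>0$ there is $L>0$, independent of $(u_j)$ and $\alpha$, with the following property. Let $p\in RB$, $\delta>0$, and let $y:[t_0,1]\to RB$ be measurable with*

$$\Big\|y(t)-S(t-t_0)p-\int_{t_0}^tS(t-s)f_\alpha(s,y(s))\,ds\Big\|\le\delta\quad\forall\,t\in[t_0,1].\tag{2.2}$$

*Then some solution $x$ of (1.1) satisfies $x(t_0)=p$ and $\sup_t\|x(t)-y(t)\|\le L\delta$.*

The proof is given in section 7.

## 3. Viability and the midpoint condition

Condition (V) is often checked by exhibiting one control that keeps every trajectory starting in $K$ inside $K$. It also follows from tangency, by a result of the type going back to Pavel [17], see also [3, 4]. We prove the version needed here in section 7.

**Proposition 3.1.** *Assume (H)(ii)–(iv), except differentiability, and let $K$ be closed. Then (T) implies (V).*

**Remark 3.2.** Suppose that $S(\tau)K\subset K$ for all $\tau\ge0$. By the definition of the Clarke cone, $\operatorname{dist}_K(S(\tau)x+\tau v)=o(\tau)$ for every $v\in C_K(x)$. Hence (T) follows from the non-strict condition

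$$\overline{\operatorname{co}}\,F(t,x)\cap C_K(x)\neq\emptyset\quad\text{for a.e. }t\text{ and all }x\in\partial K.$$

Likewise, (T₊) follows from Soner's condition that $B(v,\rho)\subset C_K(x)$ for some $v\in\overline{\operatorname{co}}\,F(t,x)$, with $\rho>0$ uniform for $x$ in bounded subsets of $\partial K$ and a.e. $t$.

**Proposition 3.3.** *Assume (H). Condition (M) holds in each of the following cases.*

*(1) $f(t,x,u)=f_0(t,x)+b(t,u)$, and for each $R$ there are $\ell_R\in L^1(I)$ and $c_R>0$ such that, for a.e. $t$ and all $x,y\in K\cap RB$,*

$$\|f_0(t,y)-f_0(t,x)-\partial_xf_0(t,x)(y-x)\|\le\ell_R(t)\|y-x\|^2,$$

$$B\Big(\frac{x+y}2,\ c_R\|y-x\|^2\Big)\subset K.\tag{3.1}$$

*(2) $X$ is continuously embedded in $\mathcal C(\overline\Omega)$ for a bounded domain $\Omega$, $K=\{x\in X: a_-\le x\le a_+\}$ with $-\infty\le a_-<a_+\le+\infty$, and $f(t,x,u)(s)=\varphi(t,s,x(s),u)$. Here $\varphi(t,s,\cdot,u)$ is Lipschitz on bounded intervals, with constants integrable in $t$ and independent of $(s,u)$.*

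*Proof.* In case (1), $\|r\|\le\ell_R\|y-x\|^2$, so $\kappa_R=1+\ell_R/(2c_R)$ works.

In case (2), passing to the limit in difference quotients gives $|(\partial_xf\,w)(s)|\le\ell(t)|w(s)|$, where $\ell\in L^1(I)$ is a Lipschitz constant on a large enough interval. Thus $|r|\le2\ell|y-x|$ pointwise. With $\kappa_R=1+2\ell$, the function in (M) lies between $\min(x,y)$ and $\max(x,y)$. □

Condition (3.1) is strong convexity on bounded sets. Balls of Hilbert spaces satisfy it. Note also that adding an unconstrained scalar variable to represent an integral cost affects neither (V) nor (M).

## 4. A normal maximum principle

Fix an admissible pair $(\bar x,\bar u)$ and a convex cone $C_0$ with $0\in C_0\subset T_{K\cap Q_0}(\bar x(0))$. For a control $u$ set

$$\bar f(t)=f(t,\bar x(t),\bar u(t)),\qquad\mathbb B(t)=\partial_xf(t,\bar x(t),\bar u(t)),\qquad\Delta_u(t)=f(t,\bar x(t),u(t))-\bar f(t).$$

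Let $\mathcal S(t,s)$ be the strongly continuous evolution operator associated with

$$\dot w=\mathbb Aw+\mathbb B(t)w+v(t),\qquad v\in L^1(I,X).\tag{4.1}$$

Given $\lambda\ge0$ and $\gamma=\xi\nu$, define, with a weak-star integral,

$$z(t)=\lambda\,\mathcal S(1,t)^*\nabla g(\bar x(1))+\int_{[t,1]}\mathcal S(s,t)^*\xi(s)\,\nu(ds).\tag{4.2}$$

The function $z$ is bounded and weak-star measurable. Variation of constants and Fubini's theorem give, for every mild solution of (4.1) on $[t,1]$,

$$\langle z(t),w(t)\rangle+\int_t^1\langle z,v\rangle\,ds=\lambda\langle\nabla g(\bar x(1)),w(1)\rangle+\int_{[t,1]}\langle\xi,w\rangle\,d\nu.\tag{4.3}$$

**Definition 4.1.** A *multiplier* is a pair $(\lambda,\gamma)\ne(0,0)$, with $\lambda\in\{0,1\}$ and $\gamma=\xi\nu$, such that $\xi(t)\in N_K(\bar x(t))$ $\nu$-a.e., and the function (4.2) satisfies (1.4) and $-z(0)\in C_0^-$.

The following estimates are the core of the paper.

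**Proposition 4.2.** *Assume (H), (V), (M), and let $K$ be convex. Let $\|\bar x\|_\infty\le R_0$, let $(\lambda,\gamma)$ be a multiplier and put $\Lambda=\lambda\|\nabla g(\bar x(1))\|$. Then, for all $t\in I$,*

$$\langle z(t),p-\bar x(t)\rangle\le C\Lambda\max\{1,\|p-\bar x(t)\|\}\qquad\forall\,p\in K,\tag{4.4}$$

$$\sup_{s\ge t}\|z(s)\|+\nu([t,1])\le C\big(\|z(t)\|+\Lambda\big).\tag{4.5}$$

*The constant $C$ depends only on $R_0$, $S$, $K$ and the functions $\phi$, $k_R$, $\kappa_R$.*

*Proof.* Passing to an equivalent norm only changes the constants. We may therefore assume $\|S(t)\|\le \mathrm e^{\omega t}$ with $\omega\ge0$.

*Step 1: a tube around $\bar x$.* Set

$$\varrho(t)=\exp\Big(\omega t+(3+2R_0)\int_0^t\phi\Big)\ge1,\qquad K(t)=K\cap B(\bar x(t),\varrho(t)).$$

If $y$ solves (1.1) on $[t_0,1]$ and $d=y-\bar x$, then

$$\|d(t)\|\le \mathrm e^{\omega(t-t_0)}\|d(t_0)\|+\int_{t_0}^t\mathrm e^{\omega(t-s)}\phi(s)\big(2+2R_0+\|d(s)\|\big)ds.$$

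The function $\varrho$ satisfies the reverse inequality. By Gronwall's lemma,

$$\|d(t_0)\|\le\varrho(t_0)\quad\Longrightarrow\quad\|d(t)\|\le\varrho(t)\ \ \forall\,t\ge t_0.\tag{4.6}$$

Let $R=R_0+\varrho(1)$ and $\kappa=\max\{\kappa_R,2k_R\}$. Since $K$ is convex, (M) holds with $\kappa$ in place of $\kappa_R$. Define

$$r(t,y,u)=f(t,\bar x(t),u)+\mathbb B(t)(y-\bar x(t))-f(t,y,u),\qquad\Pi(t,y,u)=\frac{y-\bar x(t)}2+\frac{r(t,y,u)}{2\kappa(t)}.$$

For a.e. $t$ and all $u\in U(t)$, the map $\Pi(t,\cdot,u)$ is $1$-Lipschitz on $RB$ and vanishes at $\bar x(t)$. Together with (M), this gives

$$\bar x(t)+\Pi(t,y,u)\in K(t)\qquad\forall\,y\in K(t).\tag{4.7}$$

*Step 2: proof of (4.4).* Consider the bounded, nonnegative and nonincreasing function

$$G(t)=\sup\big\{\langle z(s),p-\bar x(s)\rangle:\ s\in[t,1],\ p\in K(s)\big\}.$$

Fix $t_0\in I$, $p\in K(t_0)$ and $\varepsilon>0$. Let $y$ be given by (V), let $u$ be its control, and put $d=y-\bar x$.

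By (4.6), a point of $K$ within $\varepsilon$ of $y(t)$ enters $K(t)$ when moved towards $\bar x(t)$ by at most $\varepsilon$. Hence $\operatorname{dist}_{K(t)}(y(t))\le2\varepsilon$, and (4.7) yields

$$\langle z(t),\Pi(t,y(t),u(t))\rangle\le G(t)+2\varepsilon\|z(t)\|\quad\text{a.e.}\tag{4.8}$$

The function $d$ solves (4.1) with $v=\Delta_u-r(\cdot,y,u)$. Let $\vartheta(t)=\exp(-\int_{t_0}^t\kappa)\le1$. Then $w=\vartheta d$ solves (4.1) with

$$v=\vartheta\,\big(\Delta_u-r-\kappa d\big)=\vartheta\,\big(\Delta_u-2\kappa\,\Pi(\cdot,y,u)\big).$$

Insert this $w$ in (4.3). We have $\langle z,\Delta_u\rangle\ge0$ by (1.4), and $\langle\xi,d\rangle\le\varepsilon$ $\nu$-a.e. by the convexity of $K$. Using (4.6) and (4.8), we get

$$\langle z(t_0),p-\bar x(t_0)\rangle\le\Lambda\varrho(1)+\varepsilon\nu(I)+2\int_{t_0}^1\kappa\,\big(G+2\varepsilon\|z\|\big)\,ds.$$

Let $\varepsilon\to0$, and then take the supremum over $p\in K(t_0)$ and $t_0\ge t$. This gives $G(t)\le\Lambda\varrho(1)+2\int_t^1\kappa G\,ds$, so

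$$G(t)\le\Lambda\,\varrho(1)\exp\big(2\|\kappa\|_{L^1}\big).$$

For any $p\in K$, the point $\bar x(t)+(p-\bar x(t))/\max\{1,\|p-\bar x(t)\|\}$ lies in $K(t)$. This proves (4.4).

*Step 3: proof of (4.5).* Since $D(\mathbb A)$ is dense and $\operatorname{Int}K\ne\emptyset$, there are $p_0\in D(\mathbb A)$ and $d_0>0$ with $B(p_0,d_0)\subset K$. The function $w=\bar x-p_0$ solves (4.1) with $v=\bar f+\mathbb Ap_0-\mathbb Bw$, and

$$\|v\|\le\beta:=(1+R_0)\phi+\|\mathbb Ap_0\|+(R_0+\|p_0\|)k_R.$$

Since $\xi$ is a unit normal, $\langle\xi,w\rangle\ge d_0$ $\nu$-a.e. Taking the supremum over $p\in B(p_0,d_0)$ in (4.4) gives $\langle z(s),w(s)\rangle\ge d_0\|z(s)\|-C'\Lambda$. Subtracting (4.3) at time $s\ge t$ from (4.3) at time $t$, we obtain

$$d_0\big(\|z(s)\|+\nu([t,s[)\big)\le\langle z(t),w(t)\rangle+C'\Lambda+\int_t^s\beta\|z\|.$$

Gronwall's lemma bounds $\sup_{s\ge t}\|z(s)\|$ and $\nu([t,1[)$ as required. Finally, $\nu(\{1\})\le\|z(1)\|+\Lambda$ by (4.2). □

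**Theorem 4.3.** *Assume (H) and let $(\bar x,\bar u)$ be locally optimal for (1.3). Then a multiplier exists. Suppose moreover that*

$$D_K(\bar x(0))\cap C_0\ne\emptyset.\tag{4.9}$$

*Then every multiplier has $\lambda=1$ in each of the following cases:*

*(a) $K$ is convex, and (V) and (M) hold;*

*(b) $K$ is subsmooth at the points of $\bar x(I)$, $\phi\in L^\infty(I)$, and (T₊) holds;*

*(c) the assumptions of the normality statement in [12, Theorem 4.2] hold.*

*In case (a), whenever $B(\bar x(0)+w_0,\delta)\subset K$ with $w_0\in C_0\cap B$ and $0<\delta\le1$, every multiplier satisfies*

$$\sup_{t\in I}\|z(t)\|+\|\gamma\|\le\frac C\delta\,\|\nabla g(\bar x(1))\|,\tag{4.10}$$

*where $C$ depends on the same quantities as in Proposition 4.2.*

*Proof. Existence.* We use a separation argument as in [12], but only with strictly feasible variations. Let

$$\mathcal D=\{w\in\mathcal C(I,X):w(t)\in C_K(\bar x(t))\ \forall t\},\qquad\mathcal D_0=\{w\in\mathcal C(I,X):w(t)\in D_K(\bar x(t))\ \forall t\}.$$

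By the local uniformity in (2.1) and a partition of unity, the convex cone $\mathcal D_0$ is nonempty. If $w\in\mathcal D_0$, compactness of $I$ provides one $\varepsilon$ for which (2.1) holds at all pairs $(\bar x(t),w(t))$. In particular $\mathcal D_0$ is open.

Let $\mathcal E$ be the convex cone of solutions of (4.1) with $w(0)\in C_0$ and $v=\sum_{j=1}^na_j\Delta_{u_j}$, where the $a_j\ge0$ are constants and the $u_j$ are controls. For such a $w$, choose $h_i\to0+$ and $p_i\in K\cap Q_0$ with $p_i=\bar x(0)+h_iw(0)+o(h_i)$. Give the weight $h_ia_j$ to $u_j$ and the remaining weight to $\bar u$. By Gâteaux differentiability, (H)(iii) and dominated convergence, $y=\bar x+h_iw$ satisfies (2.2) with $p=p_i$ and $\delta=o(h_i)$. Lemma 2.1 gives trajectories $x_i$ with $x_i(0)=p_i$ and $(x_i-\bar x)/h_i\to w$ uniformly.

If also $w\in\mathcal D_0$, then $x_i$ is admissible for large $i$, whence $\langle\nabla g(\bar x(1)),w(1)\rangle\ge0$. So the convex cone $\{(\langle\nabla g(\bar x(1)),w(1)\rangle,w):w\in\mathcal E\}$ does not meet the open convex cone $]-\infty,0[\,\times\mathcal D_0$. Separating them and rescaling, we find $(\lambda,\gamma)\neq(0,0)$ with $\lambda\in\{0,1\}$, $\gamma\in\mathcal D_0^-$ and

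$$\lambda\langle\nabla g(\bar x(1)),w(1)\rangle+\langle\gamma,w\rangle\ge0\qquad\forall\,w\in\mathcal E.\tag{4.11}$$

As $\mathcal D+\mathcal D_0\subset\mathcal D_0$, we have $\gamma\in\mathcal D^-$.

For $v\in X$, the set $O_v=\{t:v\in D_K(\bar x(t))\}$ is open in $I$. Test $\gamma$ on $\theta v$, with $\theta\ge0$ continuous and vanishing outside $O_v$. This shows that $\langle\xi,v\rangle\le0$ $\nu$-a.e. in $O_v$. Letting $v$ run over a countable dense set, we get $\xi(t)\in N_K(\bar x(t))$ $\nu$-a.e.

By (4.3) and (4.11), $-z(0)\in C_0^-$ and $\int_I\langle z,\Delta_u\rangle\,dt\ge0$ for every control $u$. Let $(u_j)$ be a Castaing representation of $U$. Taking $u=u_j$ on an arbitrary measurable set and $u=\bar u$ elsewhere, we obtain $\langle z,\Delta_{u_j}\rangle\ge0$ a.e., for each $j$. Continuity of $f$ in $u$ gives (1.4).

*Case (a).* By (4.9), there exist $w_0$ and $\delta$ as in the statement. For any multiplier, $\langle z(0),w_0\rangle\ge0$. Taking the supremum over $p\in B(\bar x(0)+w_0,\delta)$ in (4.4) therefore gives $\delta\|z(0)\|\le2C\Lambda$. By (4.5), the left side of (4.10) is at most $C'\Lambda/\delta$. If $\lambda=0$, this forces $\gamma=0$, which is excluded. Hence $\lambda=1$ and (4.10) holds.

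*Case (b).* Suppose $\lambda=0$ and let $T=\max\operatorname{supp}\nu$. If $T=0$, then $z(0)$ is a nonzero element of $N_K(\bar x(0))$, so it is negative on $D_K(\bar x(0))$. This contradicts (4.9) and the transversality condition. Thus $T>0$.

Let $R=\|\bar x\|_\infty+2$ and take $\rho$ from (T₊). Choose $e\in D_K(\bar x(T))\cap\rho B$ and $\eta>0$ such that $B(e,3\eta)\subset C_K(x)$ for all $x\in K$ near $\bar x(T)$. Let $\theta:X\to[0,1]$ be Lipschitz, equal to $1$ on $(R-1)B$ and to $0$ outside $RB$. The dynamics $f(t,x,u)-\theta(x)e$ satisfy (T). By Proposition 3.1, for $t_0<T$ and $\varepsilon>0$ they have a trajectory $y$, with control $u$, such that $y(t_0)=\bar x(t_0)$ and $\operatorname{dist}_K(y)<\varepsilon$.

Let $w$ solve (4.1) with $v=\Delta_u$ and $w(t_0)=0$. Since $\phi$ is bounded, both $\|w(t)\|$ and $\|y(t)-\bar x(t)\|$ are at most $L(t-t_0)$, with $L$ independent of $t_0$ and $\varepsilon$. If $T-t_0$ is small, then on $[t_0,T]$

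$$w(t)-\big(y(t)-\bar x(t)\big)=\int_{t_0}^tS(t-s)\big[e+\mathbb Bw+f(s,\bar x,u)-f(s,y,u)\big]ds.$$

The right side differs from $(t-t_0)e$ by at most

$$(t-t_0)\Big(\sup_{\tau\le T-t_0}\|S(\tau)e-e\|+2M_SL\int_{t_0}^Tk_R\Big).$$

Fix $t_0$ so close to $T$ that this is at most $\eta(t-t_0)$ and that, for all small $\varepsilon$ and $\nu$-a.e. $t\in[t_0,T]$,

$$\langle\xi(t),e\rangle\le-3\eta,\qquad\langle\xi(t),y(t)-\bar x(t)\rangle\le\eta(t-t_0)+2\varepsilon.$$

The last inequality follows from subsmoothness with constant $\min\{1,\eta/L\}$, applied to a point of $K$ within $\varepsilon$ of $y(t)$. Hence $\langle\xi(t),w(t)\rangle\le-\eta(t-t_0)+2\varepsilon$. Now (1.4) and (4.3) give

$$0\le\int_{t_0}^1\langle z,\Delta_u\rangle\,dt\le-\eta\int_{[t_0,T]}(t-t_0)\,\nu(dt)+2\varepsilon\nu(I).$$

The last integral is positive because $T\in\operatorname{supp}\nu$. Letting $\varepsilon\to0$, we reach a contradiction.

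*Case (c).* Under these assumptions, [12, Proposition 3.3] provides a solution $w\in\operatorname{Int}\mathcal D$ of (4.1) with $w(0)\in C_0$ and $v(t)\in T_{\overline{\operatorname{co}}F(t,\bar x(t))}(\bar f(t))$ a.e. If $\lambda=0$, then (1.4), transversality and (4.3) give $\langle\gamma,w\rangle\ge0$. But a nonzero element of $\mathcal D^-$ is negative on $\operatorname{Int}\mathcal D$. □

**Remark 4.4.** Proposition 4.2 also describes what can happen in case (a) when (4.9) fails. If $\lambda=0$, then (4.4) says that $z(t)\in N_K(\bar x(t))$ for every $t$. By (4.5), $z(t)\neq0$ whenever $\nu([t,1])>0$. Hence $\bar x$ lies on $\partial K$ throughout $[0,\max\operatorname{supp}\nu]$.

**Remark 4.5.** By Remark 3.2, case (b) covers Soner's condition for invariant subsmooth sets. It allows convex corners, and it needs none of the convexity, compactness, reflexivity and time continuity assumptions of [12, Remark 4.5].

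## 5. Applications to controlled PDEs

In the examples below, $g$ is any Fréchet differentiable cost.

**Example 5.1** (*The sine-Gordon equation with an energy bound*). Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain. Consider, with Dirichlet conditions,

$$\partial_{tt}y-\Delta y+\sin y=u(t),\qquad u(t)\in U,$$

where $U\subset L^2(\Omega)$ is any closed bounded set containing $0$. Thus the control may be localized in space, finite dimensional or finite valued. On $X=H_0^1(\Omega)\times L^2(\Omega)$, with $x=(y,v)$ and $\|x\|^2=\|\nabla y\|_{L^2}^2+\|v\|_{L^2}^2$, the energy is

$$E(x)=\tfrac12\|x\|^2+\Psi(x),\qquad\Psi(x)=\int_\Omega(1-\cos y).$$

We impose $E(x(t))\le E_0$ and $x(0)=x_0$, where $E(x_0)<E_0$. Since $\frac d{dt}E=\langle v,u\rangle_{L^2}$, no control lowers the energy to first order where $v=0$.

The function $E$ need not be convex, so we add a scalar variable $c$ with

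$$\dot c=\int_\Omega v\sin y,\qquad c(0)=\Psi(x_0).$$

Then $c=\Psi(x)$ along trajectories, and the constraint becomes the convex one $h(x,c):=\frac12\|x\|^2+c-E_0\le0$. The enlarged system satisfies (H). For arbitrary initial data $\frac d{dt}h=\langle v,u\rangle_{L^2}$, so $u=0$ gives (V).

At the midpoint of two feasible points $(x,c)$ and $(x',c')$ we have $h\le-\frac18\|x-x'\|^2$. The embedding $H^1_0\subset L^4$ gives $\|r\|\le C_R\|x-x'\|^2$ on bounded sets, and $h$ is Lipschitz on bounded sets. Hence (M) holds with a large constant $\kappa_R$.

For a locally optimal pair, Theorem 4.3(a) yields $\lambda=1$ and a measure $\nabla h(\bar x,\bar c)\,\mu$, where $\mu\ge0$ is finite and supported in $\{t:E(\bar x(t))=E_0\}$. The variations of the enlarged system generated by control changes, with zero initial value, have the form $(w,\langle\nabla\Psi(\bar x),w\rangle)$. So (4.11) reads

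$$\langle\nabla g(\bar x(1)),w(1)\rangle+\int_I\langle\nabla E(\bar x),w\rangle\,d\mu\ge0.$$

Therefore (1.4) holds for the original system, with $\lambda=1$ and $\gamma=\nabla E(\bar x)\mu$. No damping, controllability or smallness of $E_0$ is required.

**Example 5.2** (*Reaction-diffusion with bilateral bounds*). Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, $X=\mathcal C(\overline\Omega)$ and $K=\{0\le y\le1\}$. Consider, with Neumann conditions,

$$\partial_ty=\Delta y+\varphi(y)+\sum_{i=1}^mu_i(t)\,b_i\,\psi_i(y).$$

Here $b_i\in X$, the set $U\subset\mathbb R^m$ is compact and contains $0$, and $\varphi,\psi_i$ are $C^1$ with bounded derivatives. Assume $\varphi(0)\ge0\ge\varphi(1)$, as for logistic and bistable reactions.

The heat semigroup preserves $K$, and $y+\tau\varphi(y)\in K$ for $y\in K$ and small $\tau>0$. So (V) holds by Remark 3.2 and Proposition 3.1, and (M) holds by Proposition 3.3(2). Every multiplier of a local minimizer with $0<\bar y(0)<1$ on $\overline\Omega$ is therefore normal. If $\varphi(1)=0$ and the $b_i$ have a common zero, no velocity points strictly inward at $y\equiv1$.

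**Example 5.3** (*Using the dissipation*). Let $\mathbb A$ be the Dirichlet Laplacian on $L^2(\Omega)$, with first eigenvalue $-\lambda_1$, and let $K=B$. Let $f$ satisfy (H) with $\phi\in L^\infty(I)$. For $\|x\|=1$,

$$\|S(\tau)x+\tau v\|^2\le1+2\tau\big(\langle x,v\rangle-\lambda_1\big)+o(\tau).$$

Hence (T₊) holds if, for some $\rho>0$, we have $\inf_{u\in U(t)}\langle x,f(t,x,u)\rangle\le\lambda_1-\rho$ on the unit sphere. Under (4.9), Theorem 4.3(b) then gives normality. The condition used in [12, Example 5.2] has $-\rho$ on the right side.

## 6. Sharpness of the assumptions

In Examples 6.1–6.3 we take $\mathbb A=0$ and controls $(\theta,a)\in[0,1]^2$. The cost is $\int_0^1(\theta-a)\,dt$, represented by an extra variable whose adjoint component equals $\lambda$. Apart from the cost, $a$ appears only through a term $a^2$ in the equation for $y$. At the control $(0,0)$, condition (1.4) therefore implies $z_y(t)a^2-\lambda a\ge0$ for all $a\in[0,1]$, so $\lambda=0$. In each example we show that this control is globally optimal, so that the minimizer has no normal multiplier.

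**Example 6.1** (*Viability and (4.9) are needed*). Let $K=\{y\le0\}$. For $\dot y=1+a^2$, $y(0)=-1$, all assumptions of case (a) hold except (V). For $\dot y=a^2$, $y(0)=0$, all hold except (4.9). In both problems admissibility forces $a=0$, so $(0,0)$ is optimal.

**Example 6.2** (*Condition (M) is needed, even for strongly convex sets*). Let $K=\{y+x^2\le0\}$ and

$$\dot x=1-\theta,\qquad\dot y=-4x(1-\theta)+a^2,\qquad(x,y)(0)=(-1,-2)\in\operatorname{Int}K.$$

The control $(1,0)$ gives (V). With $W=y+2x^2$ we have $\dot W=a^2$ and $W(0)=0$, and the constraint reads $W\le x^2$. The control $(0,0)$ is admissible and has cost $0$. For any admissible control, the constraint at $t=1$ gives

$$\int_0^1a^2\,dt\le\Big(\int_0^1\theta\,dt\Big)^2,\tag{6.1}$$

so its cost is nonnegative by the Cauchy–Schwarz inequality.

In the variables $(x,W)$ the dynamics do not depend on the state. Thus, for smooth nonconvex constraints, viability does not imply normality even when the remainder $r$ vanishes.

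**Example 6.3** (*The exponent 2 in (3.1) is optimal*). Let $q>2$, $h=y+|x|^q$ and $K=\{h\le0\}$. For $P,P'\in K$,

$$h\Big(\frac{P+P'}2\Big)\le\frac{h(P)+h(P')}2-\Big|\frac{x-x'}2\Big|^q.$$

On bounded sets we also have $|y-y'|\le|h(P)|+|h(P')|+C|x-x'|$. So (3.1) holds with the exponent $q$ in place of $2$.

Fix an integer $m\ge1/(q-2)$ and set $\ell(t)=\varepsilon(1-t)^m$ and $b(t)=2(m+1)\varepsilon(1-t)^{m-1}$. Choose $\varepsilon>0$ so small that $b\le1$ and $q2^q(m+1)\varepsilon^{q-2}\le3/4$. Then $\ell\le1/2$ and $q(2\ell)^{q-1}b\le\frac34\ell^2$. Let $\chi(x)=x^2$ for $|x|\le1$ and $\chi(x)=2|x|-1$ otherwise. Consider

$$\dot x=b\theta,\qquad\dot y=\ell x-\chi(x)+\ell^2(1-2\theta)+a^2,\qquad(x,y)(0)=\Big(0,-\int_0^1\ell^2\Big)\in\operatorname{Int}K.$$

The control is additive and the drift has a Lipschitz derivative.

To check (T), take $a=0$. If $|x|\ge2\ell$, the choice $\theta=0$ gives $\dot h\le\ell|x|+\ell^2-\chi(x)\le0$. If $|x|\le2\ell$, the choice $\theta=1$ gives $\dot h\le\frac14\ell^2-\ell^2+q(2\ell)^{q-1}b\le0$. Hence (V) holds.

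The control $(0,0)$ is admissible. For any control we have $0\le x\le\int_0^1\theta$. Since $b(t)\int_t^1\ell=2\ell(t)^2$, we also have $\int_0^1\ell x=2\int_0^1\ell^2\theta$. Therefore $y(1)=\int_0^1(a^2-x^2)$. Admissibility again implies (6.1), and $(0,0)$ is optimal.

**Remark 6.4.** The order $1/\delta$ in (4.10) is attained. Minimize $-\int_0^1a$ subject to $\dot y=2\delta a$, $a\in[0,1]$, $y(0)=-\delta$ and $y\le0$. The functions $\phi,k_R,\kappa_R$ can be taken independent of $\delta\le1$. The control $a=1/2$ is optimal, and (1.4) forces $z_y=1/(2\delta)$ a.e.

## 7. Proofs of Lemma 2.1 and Proposition 3.1

*Proof of Lemma 2.1.* We construct a control $u$ such that (2.2) holds with $f(s,y(s),u(s))$ in place of $f_\alpha(s,y(s))$ and $2\delta$ in place of $\delta$.

Transferring the weight $\sum_{j>N}\alpha_j$ to $u_1$ changes $f_\alpha(\cdot,y)$ by an amount that tends to $0$ in $L^1$ as $N\to\infty$. It is thus enough to approximate in the case of finitely many weights. Divide $[t_0,1]$ into $n$ equal intervals $J$, and split each $J$ into subintervals of lengths $\int_J\alpha_j$. Let $E_j^n$ be the union of the $j$-th subintervals. For every $\psi\in L^1(I,X)$,

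$$\sup_t\Big\|\int_{t_0}^tS(t-s)\big(1_{E^n_j}-\alpha_j\big)(s)\,\psi(s)\,ds\Big\|\to0\qquad\text{as }n\to\infty.$$

For continuous $\psi$ this follows from the uniform continuity of $(t,s)\mapsto S(t-s)\psi(s)$, because the scalar factor is bounded by $1$ and has mean zero on each $J$. The general case follows by density. Apply this with $\psi=f(\cdot,y,u_j)$, and set $u=u_j$ on $E_j^n$ for $n$ large.

All trajectories starting in $RB$ stay in a ball $R'B$, with $R'\ge R$. By Gronwall's lemma, the trajectory $x$ with control $u$ and $x(t_0)=p$ satisfies $\|x(t)-y(t)\|\le2\delta\exp(M_S\|k_{R'}\|_{L^1})$ for all $t$. □

*Proof of Proposition 3.1.* We use the method of maximal approximate solutions, with a separate treatment of exceptional times, as in [3, 4].

Let $(u_j)$ be a Castaing representation of $U$. Let $J\subset[0,1[$ be a set of full measure on which (T), (H)(iv) and (H)(iii) for integer $R$ hold. We also require each $t\in J$ to be a Lebesgue point of these $k_R$, and of $f(\cdot,x,u_j(\cdot))$ for all $j$ and all $x$ in a countable dense set. By (H)(iii), the last property extends to every $x\in X$. Fix $t_*\in J$.

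Let $t_0\in I$, $p\in K$ and $0<\varepsilon\le1/2$. By Gronwall's lemma, there is $R$, independent of $\varepsilon$, that bounds every bounded measurable $y$ satisfying $\|y(t)\|\le M_S\big(\|p\|+1+\int_{t_0}^t\phi\,(1+\|y\|)\big)$. Choose an open set $O\supset I\setminus J$ so small that

$$m=\varepsilon+(2+R)\big(M_S\phi+\phi(t_*)\big)1_O$$

satisfies $\int_Im\le2\varepsilon$.

*One step.* Let $t<1$ and $x\in K\cap RB$. We claim that, for suitable constant weights $\alpha$, the solution of $\dot y=\mathbb Ay+f_\alpha(s,y)$, $y(t)=x$, satisfies

$$\operatorname{dist}_K(y(t+\tau))<\int_t^{t+\tau}m\quad\text{for some arbitrarily small }\tau>0.\tag{7.1}$$

Note that $\Theta(t,x,0)=0$ trivially at interior points of $K$. If $t\in J$ and finitely many weights are nonzero, then $y(t+\tau)=S(\tau)x+\tau f_\alpha(t,x)+o(\tau)$. The vectors $f_\alpha(t,x)$ are dense in $\operatorname{co}F(t,x)$, so (T) gives (7.1).

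If $t\notin J$, take any $\alpha$. Condition (T) at $t_*$ gives $\operatorname{dist}_K(S(\tau)x)<\tau\big(\varepsilon+(1+R)\phi(t_*)\big)$ for some arbitrarily small $\tau$. For small $\tau$ we also have $[t,t+\tau]\subset O$ and $\|y(t+\tau)-S(\tau)x\|\le M_S(2+R)\int_t^{t+\tau}\phi$. Again (7.1) follows.

*Continuation.* An approximate solution on $[t_0,T]$ consists of measurable weights $\alpha$, a function $e:\,]t_0,T]\to X$ vanishing outside a countable set, and a bounded measurable $y$ such that, for all $t\in[t_0,T]$,

$$y(t)=S(t-t_0)p+\int_{t_0}^tS(t-s)f_\alpha(s,y(s))\,ds+\sum_{t_0<s\le t}S(t-s)e(s),\tag{7.2}$$

$$\sum_s\|e(s)\|\le\int_{t_0}^Tm,\qquad\operatorname{dist}_K(y(t))\le\varepsilon,\qquad y(T)\in K.$$

Every such $y$ is bounded by $R$, and there is a trivial one with $T=t_0$. Order the approximate solutions by extension.

Consider a chain without largest element, and let $T$ be the supremum of its end times. Take its union, put $e(T)=0$, and define $y(T)$ by (7.2). If $T_n\uparrow T$ are end times in the chain, dominated convergence gives $y(T_n)\to y(T)$. Thus $y(T)\in K$, and the chain has an upper bound.

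By Zorn's lemma there is a maximal approximate solution. If its end time $T$ were less than $1$, we could append the step (7.1) from $(T,y(T))$, with $\tau$ so small that the new arc stays within $\varepsilon$ of $y(T)$. A jump of norm at most $\int_T^{T+\tau}m$ would then lead back to $K$, contradicting maximality. Hence $T=1$.

Now (2.2) holds with $\delta=2M_S\varepsilon$. Lemma 2.1 gives a trajectory starting at $p$ that stays within $(1+2LM_S)\varepsilon$ of $K$. Since $L$ does not depend on $\varepsilon$, (V) follows. □

## References

[1] D. Aussel, A. Daniilidis, L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. **357** (2005), 1275–1301.

[2] P. Bettiol, H. Frankowska, *Normality of the maximum principle for nonconvex constrained Bolza problems*, J. Differential Equations **243** (2007), 256–269.

[3] D. Bothe, *Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing*, arXiv:2608.18338.

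[4] O. Cârjă, M. Necula, I. I. Vrabie, *Viability, invariance and applications*, Elsevier, Amsterdam, 2007.

[5] F. H. Clarke, *Optimization and nonsmooth analysis*, SIAM, Philadelphia, 1990.

[6] N. Dinculeanu, *Vector measures*, Pergamon Press, Oxford, 1967.

[7] H. O. Fattorini, *Optimal control problems with state constraints for semilinear distributed-parameter systems*, J. Optim. Theory Appl. **88** (1996), 25–59.

[8] F. A. C. C. Fontes, H. Frankowska, *Normality and nondegeneracy for optimal control problems with state constraints*, J. Optim. Theory Appl. **166** (2015), 115–136.

[9] H. Frankowska, *A priori estimates for operational differential inclusions*, J. Differential Equations **84** (1990), 100–128.

[10] H. Frankowska, Q. Lü, *Second order necessary conditions for optimal control problems of evolution equations involving final point equality constraints*, ESAIM Control Optim. Calc. Var. **27** (2021), article 71.

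[11] H. Frankowska, E. M. Marchini, M. Mazzola, *Distance estimates for state constrained trajectories of infinite dimensional differential inclusions*, ESAIM Control Optim. Calc. Var. **24** (2018), 1207–1229.

[12] H. Frankowska, E. M. Marchini, M. Mazzola, *Necessary optimality conditions for infinite dimensional state constrained control problems*, J. Differential Equations **264** (2018), 7294–7327.

[13] H. Frankowska, E. M. Marchini, M. Mazzola, *Second-order necessary conditions in optimal control of evolution systems*, J. Evol. Equ. **23** (2023).

[14] H. Frankowska, D. Tonon, *Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints*, J. Convex Anal. **20** (2013), 1147–1180.

[15] X. Li, J. Yong, *Optimal control theory for infinite dimensional systems*, Birkhäuser, Boston, 1995.

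[16] X. Liu, Q. Lü, H. Zhang, X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[17] N. H. Pavel, *Invariant sets for a class of semi-linear equations of evolution*, Nonlinear Anal. **1** (1977), 187–196.

[18] B. T. Polyak, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal. **9** (2001), 159–168.

[19] F. Rampazzo, R. B. Vinter, *A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control*, IMA J. Math. Control Inform. **16** (1999), 335–351.

[20] H. M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim. **24** (1986), 552–561.

[21] F. Tröltzsch, *Optimal control of partial differential equations: theory, methods and applications*, AMS, Providence, 2010.
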